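# A mean value proof of the integration theorem for cyclically submonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis, Georgiev and Penot proved that an operator with nonempty values on an open subset $U$ of a Banach space is maximal cyclically submonotone exactly when it is the Clarke subdifferential of a subsmooth locally Lipschitz function, and that this function is determined up to a constant on each component of $U$. We give a short proof of their result in full generality. We first construct a function tied to the operator only by a mean value inequality. Using this inequality in both directions gives one estimate from which regularity, cyclic submonotonicity and maximality all follow. No cusco mappings, separable reduction, renorming or differentiability theorems are needed.

**Key words** Integration, Clarke subdifferential, cyclic submonotonicity, mean value inequality.

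**AMS Subject Classification** *Primary* 49J52; *Secondary* 47H05.

## 1 Introduction

The problem considered here is to recognize subdifferentials among multivalued operators. In the convex case the answer is Rockafellar's [13], [14]: the subdifferentials of proper lower semicontinuous convex functions on a Banach space are the maximal cyclically monotone operators. In finite dimensions, Spingarn [16] described the lower-$C^1$ functions by a submonotonicity property of their subdifferentials, and Janin [10] found a cyclic version of that property which permits integration. Georgiev [9] studied directional forms of submonotonicity in Banach spaces. A parallel approach recovers the function from line integrals; see [15] for monotone operators and [1] for conservative fields.

The Banach space theorem is due to Daniilidis, Georgiev and Penot [6]. For locally Lipschitz functions and operators with nonempty values on an open set $U$, it has three parts:

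- a function is subsmooth exactly when its Clarke subdifferential is maximal cyclically submonotone (Theorem A);
- if $U$ is connected, two subsmooth, or merely regular, functions with the same Clarke subdifferential differ by a constant (Theorem B);
- each maximal cyclically submonotone operator is the Clarke subdifferential of a subsmooth function (Theorem C).

Later papers link these notions with approximate convexity [4], [7] and with hypomonotonicity [5]. We compare our argument with that of [6], which is the only proof of the full result known to us.

In [6], a function $f$ with $T\subseteq\partial^Hf$ is built from upper limits of Riemann sums. The harder part is the equality $T=\partial^Cf$. For this, maximal operators are identified with minimal w\*-cuscos, the problem is reduced to a separable subspace, that subspace is renormed, and Preiss's representation of the Clarke subdifferential [12] is applied. Uniqueness is derived from the theory of essentially smooth functions [2]. Local boundedness, regularity and a maximality criterion are quoted from [9].

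We ask less of $f$ at the outset: its increment along each segment should lie between the bounds that $T$ gives on that segment. We call such an $f$ a *potential* of $T$. Rockafellar's supremum over chains produces one directly (Theorem 4). The lower bound on the increments yields an approximate subgradient inequality for $T$, and the upper bound transfers that inequality to $\partial^Cf$ (Proposition 7). This transfer replaces the cusco theory, the separable reduction and Preiss's theorem. Maximality is then immediate, because a potential of $T$ is a potential of every larger operator.

We use only three outside results: the uniform boundedness principle and the textbook facts (F1) and (F2) below. The elementary arguments that we retain from [6] and elsewhere are written out and credited where they occur.

**Notation** Throughout, $X$ is a real Banach space with dual $X^*$ and unit sphere $S_X$, and $U\subseteq X$ is open and nonempty. An *operator* is a multivalued map $T:U\rightrightarrows X^*$ **with nonempty values**. This is the assumption $U\subseteq\operatorname{dom}(T)$ of [6]; values outside $U$ play no role. We write $T\subseteq S$ if $T(x)\subseteq S(x)$ for all $x\in U$. Open balls are denoted by $B_\delta(a)$, and closed and open segments by $[x,y]$ and $]x,y[$. For $u\ne0$ we put $\operatorname{dir}(u)=u/\|u\|$.

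## 2 Preliminaries

**Subdifferentials** For a locally Lipschitz function $f:U\to\mathbb R$, let
$$f'(x;u)=\liminf_{t\to0^+}\frac{f(x+tu)-f(x)}t,\qquad f^\circ(x;u)=\limsup_{(x',t)\to(x,0^+)}\frac{f(x'+tu)-f(x')}t .$$
The Hadamard subdifferential $\partial^Hf(x)$ and the Clarke subdifferential $\partial^Cf(x)$ consist of the functionals in $X^*$ majorized by $f'(x;\cdot)$ and by $f^\circ(x;\cdot)$, respectively. The Fréchet subdifferential $\partial^Ff(x)$ consists of those $x^*\in X^*$ such that, for each $\varepsilon>0$, the inequality
$$\langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\|y-x\| \tag{1}$$
holds for all $y$ near $x$. Clearly $\partial^Ff\subseteq\partial^Hf\subseteq\partial^Cf$. We need two standard facts.

**(F1)** [3, Proposition 2.1.2] The set $\partial^Cf(x)$ is nonempty, and $f^\circ(x;u)=\max\{\langle x^*,u\rangle:x^*\in\partial^Cf(x)\}$.

**(F2)** (Lebourg's mean value theorem, [3, Theorem 2.3.7]) If $x\ne y$ and $[x,y]\subseteq U$, then $f(y)-f(x)=\langle z^*,y-x\rangle$ for some $z\in\,]x,y[$ and $z^*\in\partial^Cf(z)$.

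The function $f$ is *regular* if $f'=f^\circ$. By (F1), this is equivalent to $\partial^Hf=\partial^Cf$.

**Submonotone operators** For $a\in U$ and $e\in S_X$, set
$$P_\delta(a,e)=\{(x,y):\ x,y\in B_\delta(a),\ x\ne y,\ \|\operatorname{dir}(y-x)-e\|<\delta\}.$$
Here and below, balls centred in $U$ are taken small enough to lie in $U$. Consider the condition
$$\langle x^*,y-x\rangle\le\langle y^*,y-x\rangle+\varepsilon\|y-x\|\quad\text{for all }x^*\in T(x),\ y^*\in T(y). \tag{2}$$
In the terminology of [6], an operator $T$ is

- *submonotone* if for all $x\in U$ and $\varepsilon>0$ there is $\delta>0$ such that (2) holds for every $y\in B_\delta(x)$;
- *directionally strictly submonotone*, or *ds-submonotone*, if for all $a\in U$, $e\in S_X$ and $\varepsilon>0$ there is $\delta>0$ such that (2) holds for every $(x,y)\in P_\delta(a,e)$.

A locally Lipschitz function $f$ is *subsmooth* if $\partial^Cf$ is ds-submonotone.

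The next lemma is due to Georgiev [9, Theorem 2.4]. We prove it by the classical uniform boundedness argument for monotone operators (cf. [8]).

**Lemma 1** *A ds-submonotone operator $T$ is locally bounded.*

**Proof** Otherwise there are $x_n\to a\in U$ and $x_n^*\in T(x_n)$ with $\|x_n^*\|\to\infty$. Put $c_n=1+\|x_n^*\|\,\|x_n-a\|$. Then $c_n\ge1$ and $c_n/\|x_n^*\|\to0$.

Given $e\in S_X$, take $\delta$ corresponding to $a$, $e$ and $\varepsilon=1$. Fix $y=a+\frac\delta2e$ and $y^*\in T(y)$. For large $n$ we have $(x_n,y)\in P_\delta(a,e)$, so (2) gives
$$\tfrac\delta2\langle x_n^*,e\rangle=\langle x_n^*,y-x_n\rangle+\langle x_n^*,x_n-a\rangle\le(\|y^*\|+1)\|y-x_n\|+c_n .$$
Thus $\langle x_n^*/c_n,e\rangle$ is bounded above, and the same holds for $-e$. By the uniform boundedness principle $\|x_n^*\|/c_n$ is bounded, a contradiction. $\square$

## 3 A sufficient condition for a potential

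For an operator $T$ and a segment $[x,y]\subseteq U$ with $x\neq y$, put
$$\mu_T(x,y)=\inf\{\langle z^*,y-x\rangle:\ z\in\,]x,y[,\ z^*\in T(z)\}.$$

**Definition 2** *A locally Lipschitz function $f:U\to\mathbb R$ is a potential of $T$ if, for every such segment,*
$$f(y)-f(x)\ge\mu_T(x,y). \tag{3}$$

Exchanging $x$ and $y$ turns (3) into
$$f(y)-f(x)\le\sup\{\langle z^*,y-x\rangle:\ z\in\,]x,y[,\ z^*\in T(z)\}. \tag{4}$$
By (F2), every locally Lipschitz $f$ is a potential of $\partial^Cf$. Also, *a potential of $T$ is a potential of every $S\supseteq T$*, since $\mu_S\le\mu_T$.

A *path* is a finite sequence $(w_h)_{h=1}^m$ in $U$ with $w_h\ne w_{h+1}$ and $[w_h,w_{h+1}]\subseteq U$ for $h<m$. It is *closed* if $w_m=w_1$. A *subdivision* of the path is obtained by inserting finitely many points, in their natural order, into each side $]w_h,w_{h+1}[$.

**Definition 3** ([6], after [10]) *An operator $T$ is radially cyclically submonotone if for each closed path and each $\varepsilon>0$ there is $\delta>0$ such that*
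$$\sum_{i=1}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle\le\varepsilon$$
*whenever $(x_i)_{i=1}^n$ is a subdivision of the path with steps shorter than $\delta$ and $x_i^*\in T(x_i)$.*

Like [6, Theorem 4], the next result rests on Rockafellar's supremum over chains [13]. We apply it to $\mu_T$, so no integral along segments has to be defined.

**Theorem 4** *A locally bounded, radially cyclically submonotone operator $T$ has a potential.*

**Proof** Segments are compact, so $T$ is bounded on each of them and $\mu_T$ is finite. For a path $\gamma=(w_h)_{h=1}^m$ write $\mu_T(\gamma)=\sum_{h<m}\mu_T(w_h,w_{h+1})$, the empty sum being $0$.

Let $\gamma$ be closed, and fix $\varepsilon>0$ and $w_h^*\in T(w_h)$. Cut each side into $N$ equal steps. The first step starts at $w_h$ and the other $N-1$ start in $]w_h,w_{h+1}[$. For large $N$, Definition 3 therefore gives
$$\frac1N\sum_{h<m}\langle w_h^*,w_{h+1}-w_h\rangle+\frac{N-1}N\,\mu_T(\gamma)\le\varepsilon .$$
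Letting $N\to\infty$ and then $\varepsilon\to0$, we find that $\mu_T(\gamma)\le0$ for every closed path.

Each component of $U$ is open, and any two of its points are joined by a path. Choose a point $x_0$ in each component, and for $x$ in that component define
$$f(x)=\sup\{\mu_T(\gamma):\ \gamma\text{ is a path from }x_0\text{ to }x\}.$$
Closing every $\gamma$ with one fixed path $\gamma'$ from $x$ to $x_0$ shows that $f(x)\le-\mu_T(\gamma')$. So $f$ is real-valued. Extending every $\gamma$ by a side $[x,y]$ gives (3). Finally, on a ball where $T$ is bounded by $K$, (3) gives $f(y)-f(x)\ge-K\|y-x\|$ for all $x,y$. Hence $f$ is $K$-Lipschitz there. $\square$

## 4 Cyclic submonotonicity

Let $(w_h)_{h=1}^m$ be a closed path, let $C$ be the union of its closed sides, and put $e_h=\operatorname{dir}(w_{h+1}-w_h)$. A sequence $(x_i)_{i=1}^n$ in $U$ with $x_n=x_1$ is a *$\delta$-subdivision* of the path if

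(i) $\operatorname{dist}(x_i,C)<\delta$ for all $i$;

(ii) $0<\|x_{i+1}-x_i\|<\delta$ for all $i<n$;

(iii) there are indices $1=k_1<\dots<k_m=n$ such that $\|\operatorname{dir}(x_{i+1}-x_i)-e_h\|<\delta$ whenever $k_h\le i<k_{h+1}$.

**Definition 5** ([6]) *An operator $T$ is cyclically submonotone if for each closed path and each $\varepsilon>0$ there is $\delta>0$ such that*
$$\sum_{i=1}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle\le\varepsilon\sum_{i=1}^{n-1}\|x_{i+1}-x_i\| \tag{5}$$
*whenever $(x_i)_{i=1}^n$ is a $\delta$-subdivision of the path and $x_i^*\in T(x_i)$. It is maximal cyclically submonotone if, in addition, no other cyclically submonotone operator on $U$ contains it.*

The following observation and its proof come from [6, Section 4].

**Lemma 6** *A cyclically submonotone operator is radially cyclically submonotone and ds-submonotone.*

**Proof** A subdivision with steps shorter than $\delta$ is a $\delta$-subdivision, and its length is that of the path. This gives the first claim after rescaling $\varepsilon$.

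Given $a$, $e$ and $\varepsilon$, apply Definition 5 with $\varepsilon/2$ to the path $(a,a+\lambda e,a)$, where $\lambda>0$ is small. If $(x,y)\in P_{\delta/2}(a,e)$, then $(x,y,x)$ is a $\delta$-subdivision of this path, and (5) becomes (2). $\square$

The next proposition is the heart of the argument. For $T=\partial^Cf$, estimates of the form (1) are familiar from the study of lower-$C^1$ and approximately convex functions [16], [4]. Here no inclusion between $T$ and $\partial^Cf$ is assumed, and the estimate is obtained for both.

**Proposition 7** *Let $f$ be a potential of a ds-submonotone operator $T$. Then*
$$T\subseteq\partial^Hf=\partial^Cf,$$
*and $\partial^Cf$ is cyclically submonotone.*

**Proof**

*Step 1: If (2) holds on $P_\delta(a,e)$, then (1) holds for all $(x,y)\in P_\delta(a,e)$ and all $x^*\in T(x)\cup\partial^Cf(x)$.*

Fix such a pair $(x,y)$ and put $u=y-x$. On the open neighbourhood $W=\{z:\ z,\,z+u\in B_\delta(a)\}$ of $x$, consider the continuous function
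$$\varphi(z)=f(z+u)-f(z)+\varepsilon\|u\| .$$
We must show that $\langle x^*,u\rangle\le\varphi(x)$.

Let $z\in W$ and $z^*\in T(z)$. For $0<s<1$ the pair $(z,z+su)$ belongs to $P_\delta(a,e)$. Dividing (2) by $s$, we get $\langle z^*,u\rangle\le\langle p^*,u\rangle+\varepsilon\|u\|$ for all $p^*\in T(z+su)$. Take the infimum over $s$ and $p^*$ and use (3):
$$\langle z^*,u\rangle\le\mu_T(z,z+u)+\varepsilon\|u\|\le\varphi(z). \tag{6}$$
With $z=x$, this settles the case $x^*\in T(x)$.

For $x'$ near $x$ and small $t>0$, the segment $[x',x'+tu]$ lies in $W$. By (4) and (6),
$$\frac{f(x'+tu)-f(x')}t\le\sup\{\varphi(z):\ z\in\,]x',x'+tu[\,\}.$$
Let $(x',t)\to(x,0^+)$. Since $\varphi$ is continuous, $f^\circ(x;u)\le\varphi(x)$. This settles the case $x^*\in\partial^Cf(x)$.

*Step 2: $T\subseteq\partial^Hf=\partial^Cf$.*

Let $a\in U$, $x^*\in T(a)\cup\partial^Cf(a)$, $e\in S_X$ and $\varepsilon>0$. Step 1 applies to the pair $(a,a+te)$ for all small $t>0$. Dividing (1) by $t$ and letting $t\to0^+$ gives $\langle x^*,e\rangle\le f'(a;e)+\varepsilon$. As $e$ and $\varepsilon$ are arbitrary,
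$$T(a)\cup\partial^Cf(a)\subseteq\partial^Hf(a)\subseteq\partial^Cf(a).$$

*Step 3: $\partial^Cf$ is cyclically submonotone.*

We cover the path and telescope, as in the proof of [6, Theorem A]. Fix $\varepsilon>0$ and a closed path, with $C$ and $e_h$ as above. By Step 1, each $a\in C$ has a radius $r(a)>0$ such that (1) holds for every $h$, every $(x,y)\in P_{3r(a)}(a,e_h)$ and every $x^*\in\partial^Cf(x)$. Cover the compact set $C$ by finitely many balls $B_{r(a_j)}(a_j)$, and let $\delta=\min_jr(a_j)$.

Let $(x_i)_{i=1}^n$ be a $\delta$-subdivision, and let $i<n$. By (i), $x_i\in B_{2r(a_j)}(a_j)$ for some $j$. By (ii) and (iii), $(x_i,x_{i+1})\in P_{3r(a_j)}(a_j,e_h)$ for some $h$. Hence, for every $x_i^*\in\partial^Cf(x_i)$,
$$\langle x_i^*,x_{i+1}-x_i\rangle\le f(x_{i+1})-f(x_i)+\varepsilon\|x_{i+1}-x_i\| .$$
Summing over $i$ and using $x_n=x_1$ gives (5). $\square$

## 5 Main results

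We can now prove the three theorems of [6]. Recall that $U$ is a nonempty open subset of an arbitrary real Banach space.

**THEOREM A** *A locally Lipschitz function $f:U\to\mathbb R$ is subsmooth if and only if $\partial^Cf$ is maximal cyclically submonotone on $U$.*

**THEOREM B** *Subsmooth functions are regular. If $U$ is connected and $f_1,f_2$ are regular locally Lipschitz functions on $U$ with $\partial^Cf_1=\partial^Cf_2$, then $f_1-f_2$ is constant.*

**THEOREM C** *An operator $T$ with nonempty values on $U$ is maximal cyclically submonotone on $U$ if and only if there is a subsmooth function $f:U\to\mathbb R$ with $T=\partial^Cf=\partial^Hf$. Any two such functions differ by a constant on each connected subset of $U$. If such a $T$ is also submonotone, then $T=\partial^Ff$.*

**Proof of Theorem A** If $\partial^Cf$ is cyclically submonotone, then $f$ is subsmooth by Lemma 6.

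Conversely, let $f$ be subsmooth. Since $f$ is a potential of $\partial^Cf$, Proposition 7 shows that $\partial^Cf$ is cyclically submonotone. Let $S\supseteq\partial^Cf$ be cyclically submonotone. Then $f$ is a potential of $S$, and $S$ is ds-submonotone by Lemma 6. Proposition 7, applied to $S$, gives $S\subseteq\partial^Cf$. $\square$

**Proof of Theorem B** If $f$ is subsmooth, Proposition 7 with $T=\partial^Cf$ gives $\partial^Hf=\partial^Cf$. So $f$ is regular.

The rest is the standard reduction to lines (see [11] for its history and for much more general results). For regular $f_k$, the equality $f_k'=f_k^\circ$ forces $(f_k(x+tu)-f_k(x))/t$ to converge to $f_k^\circ(x;u)$ as $t\to0^+$. By (F1), $f_1^\circ=f_2^\circ$. Thus all directional derivatives of $f_1-f_2$ exist and vanish. It follows that $f_1-f_2$ is constant on every segment in $U$, hence locally constant, hence constant. $\square$

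**Proof of Theorem C** The "if" part is contained in Theorem A.

Let $T$ be maximal cyclically submonotone. By Lemmas 6 and 1, it is radially cyclically submonotone, ds-submonotone and locally bounded. Theorem 4 provides a potential $f$. By Proposition 7, $T$ is contained in the cyclically submonotone operator $\partial^Hf=\partial^Cf$, so maximality gives
$$T=\partial^Hf=\partial^Cf .$$
In particular $\partial^Cf$ is ds-submonotone, that is, $f$ is subsmooth. Uniqueness follows from Theorem B, applied on each component of $U$.

Suppose that $T$ is also submonotone. Given $x\in U$, $x^*\in T(x)$ and $\varepsilon>0$, take $\delta$ as in the definition of submonotonicity. For $y\in B_\delta(x)\setminus\{x\}$ and $0<s<1$, apply (2) to the pair $(x,x+s(y-x))$ and divide by $s$. Taking the infimum and using (3), we obtain
$$\langle x^*,y-x\rangle\le\mu_T(x,y)+\varepsilon\|y-x\|\le f(y)-f(x)+\varepsilon\|y-x\| .$$
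Therefore $T\subseteq\partial^Ff\subseteq\partial^Cf=T$. $\square$

The same argument removes the w\*-cusco hypothesis from the criterion for cyclic submonotonicity in [6, Proposition 17].

**Proposition 8** *An operator $T$ with nonempty values on $U$ is cyclically submonotone if and only if it is radially cyclically submonotone and ds-submonotone. In that case it has exactly one maximal cyclically submonotone extension on $U$.*

**Proof** Necessity is Lemma 6. For sufficiency, Lemma 1 and Theorem 4 give a potential $f$ of $T$. By Proposition 7, $\partial^Cf$ is cyclically submonotone and contains $T$, so $T$ is cyclically submonotone.

Every cyclically submonotone $S\supseteq T$ has $f$ as a potential, so $S\subseteq\partial^Cf$ by Lemma 6 and Proposition 7. Thus $\partial^Cf$ is the largest cyclically submonotone extension of $T$. $\square$
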